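# A Short Proof of Global Convergence for Nonmonotone Stabilization of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Ferris and Lucidi for their nonmonotone stabilization algorithm. The hypotheses are theirs: a locally Lipschitzian merit function with a bounded level set, and conditions linking it to the search directions and an auxiliary function. As in the original proof, the limiting conditions are applied along subsequences. The main observation is that short directions can persist only where the merit function is near zero. Hence, if the reference values stay away from zero, all late steps satisfy a single descent inequality, whether or not a line search was made. A telescoping estimate then replaces the original induction on limits. The argument also shows that in an infinite run either the merit values tend to zero or the stepsizes are summable.

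## 1 Introduction

The subject of this paper is the main theorem of Ferris and Lucidi [FL91, Theorem 5], which gives conditions for the global convergence of a general method for nonlinear equations (see also [FL94]; our comparisons are with the report). The method relaxes descent in two ways. Its line search compares trial points with a reference value formed from earlier merit values, and it takes sufficiently short directions with no line search at all. These devices come from [GLL86] and [GLL91]. Monotone methods for nonsmooth equations are treated in [HPR92].

The work in the original proof lies in [FL91, Lemma 4]. Starting from the iterates at which the recent maxima are attained, that lemma carries two limit statements backwards by induction. Each stage distinguishes the two kinds of step, and then distinguishes whether the step lengths vanish. It relies on two earlier lemmas, one of which is quoted from [GLL91]. The backward induction originates in [GLL86] and is still in use: see [QTPQ25, Proposition 1], [LMS26, Lemma 3.7] and [JW27, Proposition 4.1].

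There are also quantitative arguments for such line searches. Dai [Dai02] studies the decrease over blocks of iterations for smooth functions. Ding, Tran and Vicente [DTV26] construct a Lyapunov function for direct search, where successive stepsizes have prescribed ratios. Geometric estimates across the memory window appear in [QTPQ25, Proposition 3]. Closest to this paper is Jia and Wang [JW27, Proposition 5.1]. For a proximal gradient method, they bound each step by the drop in the reference value over the next window, after first localizing the iterates by the backward induction. Our estimates (8) and (9) are the same computation, and we claim no novelty for it.

That computation needs the guaranteed decrease and the possible increase of the merit function to be of the same order. Neither kind of step offers this directly in [FL91]. A Lipschitzian function can rise linearly in the length of the direction, the guaranteed decrease may be of higher order, and a step without line search has no guaranteed decrease. Our contribution is Lemma 2, which removes both obstacles. When the reference values stay away from zero, it makes both quantities proportional to the stepsize at every late iteration. No induction on limits remains, and the two kinds of step need no further separate treatment. The closing argument for vanishing stepsizes is the usual Armijo argument, as in [FL91].

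Section 2 states the algorithm and its hypotheses and contains the whole proof, which uses no result from the papers above. Section 3 gives two examples concerning the hypotheses and the conclusion.

## 2 Convergence of the stabilization scheme

Let $H:\mathbb R^n\to\mathbb R^n$. To solve $H(x)=0$, the method uses a locally Lipschitzian merit function $\theta\ge 0$ whose zeros are those of $H$, search directions $d^k$, and an auxiliary function $\sigma_k(x,d)$. We abbreviate
$$\theta_k=\theta(x^k),\qquad \sigma_k=\sigma_k(x^k,d^k).$$
The following is the algorithm of [FL91], with its two acceptance tests written as one. To *record* $x^i$ means to set $\ell=i$ and update the reference value $W$ by rule (3) below.

**Algorithm NMS**

**Data:** $x^0$, $\Delta_0>0$, $\beta,\gamma\in(0,1)$, and integers $N\ge1$, $M\ge0$.

**Step 1:** Set $k=\ell=0$, $\Delta=\Delta_0$ and $W=\theta_0$.

**Step 2:** Stop if $k=\ell+N$ and $\theta_k=0$, or if $k\ne\ell+N$ and $d^k=0$. If $k=\ell+N$ or $\|d^k\|>\Delta$, test the current point:

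(a) if $\theta_k\ge W$, discard the points after $x^\ell$, set $k=\ell$ and go to Step 4;

(b) if $\theta_k<W$, record $x^k$.

**Step 3 (free step):** If $\|d^k\|\le\Delta$, set $\alpha_k=1$, $x^{k+1}=x^k+d^k$, $\Delta=\beta\Delta$, and go to Step 5.

**Step 4 (search step):** Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ satisfying
$$\theta(x^k+\alpha d^k)\le W-\gamma\alpha\sigma_k. \tag{1}$$
Set $x^{k+1}=x^k+\alpha_kd^k$ and record $x^{k+1}$.

**Step 5:** Increase $k$ by one and return to Step 2.

Let $0=\ell(0)\le\ell(1)\le\cdots$ be the successive recorded indices, repetitions included, and let $W_j$ be the corresponding reference values. The memory lengths are nonnegative integers with
$$m(0)=0,\qquad m(j+1)\le\min\{m(j)+1,M\}, \tag{2}$$
and $W_j$ may be any number satisfying
$$\theta_{\ell(j)}\le W_j\le F_j:=\max_{0\le s\le m(j)}\theta_{\ell(j-s)}. \tag{3}$$

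We consider a run that generates an infinite sequence. After at most $N$ free steps the index $\ell$ increases, and it never increases by more than $N$ at once. Thus $\ell(j)\to\infty$ and $\ell(j+1)-\ell(j)\le N$. Points up to $x^\ell$ are never discarded, and from now on $x^k$, $d^k$, $\alpha_k$ refer to the retained sequence. Put
$$q(k)=\max\{j:\ell(j)\le k\},\qquad R_k=F_{q(k)},\qquad P=(M+1)N.$$

The standing hypotheses are those of [FL91].

**C:** The set $\Omega_0=\{x:\theta(x)\le\theta_0\}$ is bounded.

**A1:** If $\sigma_k\to0$ along a subsequence, then $\theta_k\to0$ along it.

**A2:** $0\le\sigma_k\le-\theta^D(x^k;d^k)$, where $\theta^D(x;d)=\limsup_{t\downarrow0}\,[\theta(x+td)-\theta(x)]/t$.

**A3:** $R_k^{p_3}\|d^k\|^{p_2}\le L_2\sigma_k$ and $\|d^k\|\le L_3$, for constants $p_2\ge1$ and $p_3,L_2,L_3>0$.

The statement of (A1) in [FL91] does not mention subsequences, but the proof there applies it to them. Example 5 shows that the theorem requires this reading.

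The first lemma collects routine consequences of the definitions.

**Lemma 1** *Under (C), (A2) and (A3):*

(a) *$\{R_k\}$ is nonincreasing, and each $R_k$ equals $\theta_i$ for some $i$ with $k-P<i\le k$;*

(b) *the reference value used in a search step from $x^k$ satisfies $\theta_k\le W\le R_k$;*

(c) *there is a constant $L>0$ such that, for all $k$,*
$$\theta_{k+1}\le\theta_k+L\alpha_k\|d^k\|,\qquad \sigma_k\le L\|d^k\|. \tag{4}$$

**Proof** (a) A newly recorded point satisfies $\theta_{\ell(j+1)}\le W_j\le F_j$, by Step 2(b) or by (1). By (2), every other term in the maximum defining $F_{j+1}$ occurs in $F_j$. Hence $F_{j+1}\le F_j$. The indices that enter $F_{q(k)}$ lie between $\ell(q(k))-MN$ and $k$, and $\ell(q(k))>k-N$.

(b) Step 4 starts with $k=\ell$ and ends by recording $x^{k+1}$. It therefore uses $W_{q(k)}$, with $\ell(q(k))=k$, and (3) applies.

(c) Recorded points lie in $\Omega_0$, since $F_j\le F_0=\theta_0$. Each segment $[x^k,x^k+d^k]$ lies within distance $NL_3$ of a recorded point, so one closed ball contains all these segments. Let $L$ be a Lipschitz constant for $\theta$ on this ball. The first inequality follows, and so does $\theta^D(x^k;d^k)\ge-L\|d^k\|$, which gives the second by (A2). □

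Part (b) also explains why Step 4 is finite whenever $\theta_k>0$ and $d^k\ne0$. In that case (A3) gives $\sigma_k>0$, so $\theta^D(x^k;d^k)<-\gamma\sigma_k$, and (1) holds for small $\alpha$.

The next lemma is the key to the proof. It says that a late step which ends above a fixed positive level must be a search step along a direction that is not short.

**Lemma 2** *Assume (C) and (A1)–(A3), and let $\varepsilon>0$. There is $\delta>0$ such that, for all sufficiently large $k$ with $\theta_{k+1}>\varepsilon$, we have $\|d^k\|>\delta$ and step $k$ is a search step.*

**Proof** Suppose $d^k\to0$ along a subsequence. Along it, $\sigma_k\to0$ by (4), then $\theta_k\to0$ by (A1), and then $\theta_{k+1}\to0$ by (4). So for some $\delta>0$, all but finitely many $k$ with $\theta_{k+1}>\varepsilon$ satisfy $\|d^k\|>\delta$. Only finitely many free steps have $\|d^k\|>\delta$, because each free step multiplies $\Delta$ by $\beta$. □

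The last assertion of the theorem uses one more condition from [FL91], imposed at a point $\bar x$. We need it only for subsequences of the iterates.

**A4:** Along any subsequence on which $x^k\to\bar x$ and both $d^k$ and $\sigma_k$ converge, and for any positive $\lambda_k\to0$,
$$\limsup\frac{\theta(x^k+\lambda_kd^k)-\theta(x^k)}{\lambda_k}\le-\lim\sigma_k .$$

Statements 1 and 2 below make up Theorem 5 of [FL91].

**Theorem 3** *Let $\theta$ be a locally Lipschitzian merit function, let Algorithm NMS generate an infinite sequence, and assume (C) and (A1)–(A3). Then*
$$\theta(x^k)\to0\qquad\text{or}\qquad\sum_k\alpha_k<\infty. \tag{5}$$
*Moreover:*

1. *If $\limsup_k\alpha_k>0$, then $\theta(x^k)\to0$.*
2. *If $\limsup_k\alpha_k=0$, then $\theta(\bar x)=0$ at every accumulation point $\bar x$ of $\{x^k\}$ at which (A4) holds.*

**Proof** Let $R=\lim_k R_k\ge 0$. By (1) and Lemma 1(b), every search step satisfies
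$$\theta_{k+1}\le R_k-\gamma\alpha_k\sigma_k. \tag{6}$$
Lemma 2 therefore gives $\theta_{k+1}\le\max\{\varepsilon,R_k\}$ for each $\varepsilon>0$ and all large $k$. If $R=0$, it follows that $\theta_k\to0$.

Suppose $R>0$. Take $\delta$ from Lemma 2 with $\varepsilon=R/2$, and let $c=\min\{R/2,\ \gamma R^{p_3}\delta^{p_2}/L_2\}$. Then, for every sufficiently large $k$,
$$\theta_{k+1}\le R_k-c\alpha_k. \tag{7}$$
Indeed, if $\theta_{k+1}\le R/2$, this holds because $R_k\ge R$ and $\alpha_k\le1$. Otherwise step $k$ is a search step with $\|d^k\|>\delta$, so $\gamma\sigma_k\ge c$ by (A3), and (6) applies.

Fix a large $k$ and consider the gaps $g_i=R_k-\theta_i$ for $i\ge k$. Since $R_i\le R_k$, inequality (7) gives $c\alpha_i\le g_{i+1}$. Together with (4), this yields
$$g_i\le g_{i+1}+LL_3\alpha_i\le\kappa\, g_{i+1},\qquad \kappa:=1+LL_3/c. \tag{8}$$
By Lemma 1(a), $R_{k+P}=\theta_i$ for some $i$ with $k<i\le k+P$. For this $i$,
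$$c\alpha_k\le g_{k+1}\le\kappa^{P-1}g_i=\kappa^{P-1}(R_k-R_{k+P}). \tag{9}$$
The right side telescopes when summed over $k$, so $\sum_k\alpha_k<\infty$. This proves (5), and statement 1 follows at once.

For statement 2, recall that $\|d^k\|\le L_3$ and $0\le\sigma_k\le LL_3$. Pass to a subsequence on which $x^k\to\bar x$, $d^k$ converges and $\sigma_k\to\bar\sigma\ge0$. Eventually $\alpha_k<1$, so step $k$ is a search step in which $\lambda_k=2\alpha_k$ failed (1). Since $W\ge\theta_k$,
$$\frac{\theta(x^k+\lambda_kd^k)-\theta(x^k)}{\lambda_k}>-\gamma\sigma_k .$$
Now (A4) gives $-\gamma\bar\sigma\le-\bar\sigma$, so $\bar\sigma=0$. By (A1) and continuity, $\theta(\bar x)=0$. □

The alternative (5) also describes the only way in which an infinite run can fail.

**Corollary 4** *Under the hypotheses of Theorem 3, if $\theta(x^k)\not\to0$, then the whole sequence $\{x^k\}$ converges to a point $x^*$ with $\theta(x^*)>0$, and (A4) fails at $x^*$. In particular, if (A4) holds at one accumulation point, then every accumulation point solves $H(x)=0$.*

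**Proof** By (5), $\sum_k\|x^{k+1}-x^k\|\le L_3\sum_k\alpha_k<\infty$. Hence $x^k$ converges to some $x^*$, and $\theta(x^*)=\lim_k\theta_k\ne0$. Since $\alpha_k\to0$, statement 2 rules out (A4) at $x^*$. □

## 3 Examples

In both examples $n=1$, $H(x)=\theta(x)=1+|x|$, $N=1$, $M=0$ and $\Delta_0<1$. The starting point $x^0\in(0,1)$ is irrational, and $\sigma_k=|d^k|$. Each direction is either $-x^k/2$ or $-\operatorname{sign}(x^k)$.

The first direction is always taken with $\alpha_k=1$, and the second always produces a search step. Both reduce $|x^k|$ and keep the iterates irrational, so the run is infinite and no point is discarded. Conditions (C) and (A2) hold, and (A3) holds with $p_2=p_3=L_3=1$ and $L_2=2$.

**Example 5** Use the two directions alternately. Then $\sigma_k=1$ infinitely often, so (A1) would hold vacuously if it referred only to the whole sequence. Yet $\limsup_k\alpha_k=1$ and $\theta_k\ge1$. Statement 1 would therefore be false under that reading, and (A1) must be understood along subsequences.

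**Example 6** Use $d^k=-\operatorname{sign}(x^k)$ at every iteration. Now $\sigma_k\equiv1$, so (A1) holds as stated in Section 2, while $\theta_k\ge1$. Thus the second alternative in (5) does occur, and (A4) cannot be omitted from statement 2.

## References

[Dai02] Y.-H. Dai. On the nonmonotone line search. *Journal of Optimization Theory and Applications*, 112:315–330, 2002.

[DTV26] A. Ding, T.H. Tran, and L.N. Vicente. Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization. arXiv:2609.11567, 2026.

[FL91] M. Ferris and S. Lucidi. Globally convergent methods for nonlinear equations. Computer Sciences Technical Report 1030, University of Wisconsin, Madison, 1991.

[FL94] M.C. Ferris and S. Lucidi. Nonmonotone stabilization methods for nonlinear equations. *Journal of Optimization Theory and Applications*, 81:53–71, 1994.

[GLL86] L. Grippo, F. Lampariello, and S. Lucidi. A nonmonotone line search technique for Newton's method. *SIAM Journal on Numerical Analysis*, 23:707–716, 1986.

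[GLL91] L. Grippo, F. Lampariello, and S. Lucidi. A class of nonmonotone stabilization methods in unconstrained optimization. *Numerische Mathematik*, 59:779–805, 1991.

[HPR92] S.-P. Han, J.-S. Pang, and N. Rangaraj. Globally convergent Newton methods for nonsmooth equations. *Mathematics of Operations Research*, 17:586–607, 1992.

[JW27] X. Jia and K. Wang. Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka–Łojasiewicz property. arXiv:2612.50481, January 2027.

[LMS26] P. Liu, B. Mordukhovich, and H. Shen. Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. arXiv:2612.26320, 2026.

[QTPQ25] Y. Qian, T. Tao, S. Pan, and H. Qi. GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property. arXiv:2504.11385, 2025.
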